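\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defn}[prop]{Definition}
\newtheorem{assume}[prop]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Constructing Optimal Random Bailouts by Instalments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Gonon, Meyer-Brandis and Weber that the least capital needed to secure a random financial network is attained by a random allocation. A fixed budget is paid out in instalments, each of which gives $1/N$ of the remaining capital to one of the $N$ banks. By the pigeonhole principle, this can be done optimally in every scenario. What is left is to find the first point at which a continuous function of one real variable reaches a given level. The proof is self-contained and needs no Koml\'os theorem, weak compactness or measurable selection theorem. It also shows exactly when the risk constraint binds, and it extends to non-convex aggregation functions, including the Rogers--Veraart model with default costs.
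\end{abstract}

\bigskip

\noindent\textbf{Keywords:} systemic risk measure, financial network, random allocation, bailout, default costs\\
\textbf{Mathematics Subject Classification (2020):} 91G45, 91G70\\
\textbf{JEL Classification:} C61, G21, G32

\section{Introduction}

A risk measure turns an uncertain loss into a capital requirement. For a single institution, the axiomatic theory goes back to \cite{ADEH}, \cite{FS}, \cite{FR}. For a system of $N$ institutions with risk factors $X=(X_1,\ldots,X_N)$, one can apply a univariate risk measure $\eta$ to an aggregated loss $\Lambda(X)$, as in \cite{CIM}. When losses spread by contagion, however, it matters who receives the capital. This leads to systemic risk measures in which capital is injected \textit{before aggregation}, either deterministically \cite{FRW} or through a \textit{random} allocation with a deterministic total \cite{BFFM19}, \cite{BFFM20}.

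Gonon, Meyer-Brandis and Weber \cite{GMW} carry the last approach over to networks with random assets $A$ and a random liability matrix $L$, with the clearing model of Eisenberg and Noe \cite{EN} as the leading example. For a threshold $b>0$, they study
\begin{align}\label{eq:rho}
\rho_b(A,L)=\inf\left\{c\geq0 \,\middle|\, \exists\, Y\geq 0:\ \sum_{i=1}^N Y_i=c,\ \eta\big(\Lambda(A+Y,L)\big)\leq b\right\}.
\end{align}
Their main existence theorem \cite[Proposition 3.8]{GMW} states that the infimum is attained, that optimal allocations have risk exactly $b$, and that they form a convex set.

The proof in \cite{GMW} first shows by truncation that $\rho_b$ is finite and then bounds a minimising sequence. Koml\'os' theorem \cite{Komlos} supplies convergent convex combinations, the extended Namioka--Klee theorem \cite{BF} allows passage to the limit, and a perturbation of the optimiser addresses the binding constraint. Koml\'os' theorem could be replaced by weak compactness in $L^2$ and Mazur's lemma. Either way, the optimiser comes from a compactness theorem for random variables, and $\Lambda$ has to be convex.

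We instead construct the optimiser. Let $V_c$ be the smallest loss that the budget $c$ can achieve in a given scenario. Any allocation of $c$ gives at least $c/N$ to some bank, so there is a bank to which $c/N$ can be paid at once without giving up the value $V_c$. Repeating this with the remaining capital produces an increasing sequence of allocations whose limit attains $V_c$. The systemic risk is then the first $c$ with $\eta(V_c)\leq b$.

Several ingredients have precedents. Minimisation scenario by scenario appears in \cite[Proposition 4.7]{GMW}, after the existence theorem, where it is carried out for a fixed budget with the theory of normal integrands \cite{PP}. The closest reduction to one dimension that we know of is due to Doldi, Frittelli and Rosazza Gianin \cite{DFR}. Their formula for the optimiser concerns expectations of smooth, strictly concave utilities and allocations without sign constraints. The existence of measurable minimisers is classical \cite{KRN}, \cite{BP}, and our instalments adapt the usual method of nested sets to the simplex. Finally, the continuity of $\eta$ is known \cite{RS}, \cite{BF}. We include its standard short proof, so that none of these results has to be quoted.

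Our contributions are the following.
\begin{itemize}
\item We prove the existence theorem, under the hypotheses of \cite{GMW}, from two lemmas of one paragraph each. Finiteness, attainment and the binding constraint are all read off from the function $c\mapsto\eta(V_c)$.
\item We show that the risk of an optimal allocation is $\min\{b,\eta(\Lambda(A,L))\}$. The value $b$ stated in \cite{GMW} thus needs correction precisely when the network is strictly acceptable without any bailout.
\item The same argument gives the reformulation and the measurable allocation rule on which the algorithm of \cite{GMW} rests. It also gives existence without convexity of $\Lambda$, a direction suggested in the conclusion of that paper.
\end{itemize}

Section \ref{sec:prelim} fixes the notation and the class of aggregation functions. Section \ref{sec:risk} contains the whole proof of the existence theorem. Section \ref{sec:further} collects the further consequences, and Section \ref{sec:conclusion} concludes.

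\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We work on a probability space $(\Omega,\mathcal F,\mathbb P)$ and write $L^1$ for the integrable real random variables. Let $[N]=\{1,\ldots,N\}$, $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries, and inequalities are understood entrywise. The words increasing and decreasing are meant in the weak sense. The unit vectors of $\R^N$ are $e_1,\ldots,e_N$, their sum is $\one$, and
\[
\Delta:=\{z\in\R_+^N \mid |z|=1\}
\]
is the unit simplex.

Apart from monotone and dominated convergence, we use two facts of finite-dimensional analysis. A finite convex function on an open convex subset of $\R^n$ is continuous. The minimum over $z\in\Delta$ of a jointly continuous function of $(x,z)$ is continuous in $x$.

\subsection{Aggregation functions}

A network consists of assets $a\in\R_{++}^N$ and a matrix $\ell\in\R_+^{N\times N}$ with zero diagonal, where $\ell_{ij}$ is the amount that bank $i$ owes to bank $j$. The following conditions are those of \cite[Assumption 2.10]{GMW}.

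\begin{assume}\label{ass:Lambda}
The function $\Lambda:\R_{++}^N\times\R_+^{N\times N}\to\R$ has these properties.
\begin{enumerate}[label=(\roman*)]
\item For each $\ell$, the map $a\mapsto\Lambda(a,\ell)$ is convex and decreasing.
\item For each $u<\infty$, there is $y_u\in\R_+^N$ with $\Lambda(a+y_u,\ell)=0$ for all $a$ and all $\ell\leq u$.
\item There are constants $c_1,c_2\geq0$ with $\Lambda(a,\ell)\leq c_1|\ell|+c_2$ for all $a$ and $\ell$.
\end{enumerate}
\end{assume}

\begin{exa}\label{exa:EN}
Put $\bar\ell_i=\sum_j\ell_{ij}$ and $\pi_{ij}=\ell_{ij}/\bar\ell_i$, with $0/0=0$. The Eisenberg--Noe clearing vector is the unique solution $p\in\R_+^N$ of $p=\min\{a+\pi^Tp,\bar\ell\}$. The main example in \cite{GMW} is the \textit{total payment shortfall} $\Lambda(a,\ell)=|\bar\ell-p|$.
\end{exa}

\section{Systemic risk of random financial networks}\label{sec:risk}

\begin{assume}\label{ass:main}\
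\begin{enumerate}[label=(\roman*)]
\item The risk measure $\eta:L^1\to\R$ is convex and increasing, and $\eta(0)=0$.
\item The random network $G=(A,L)$ takes values in $\R_{++}^N\times\R_+^{N\times N}$, and $|L|\in L^1$.
\item The function $\Lambda$ satisfies Assumption \ref{ass:Lambda}, and $\Lambda(A+y,L)$ is a random variable for every $y\in\R_+^N$.
\end{enumerate}
\end{assume}

\begin{rem}
This covers the setting of \cite{GMW}. The measurability in (iii) is implicit there, since (\ref{eq:rho}) has no meaning without it. Monotonicity is stated there as $X<X'\Rightarrow\eta(X)<\eta(X')$, which implies our version. Indeed, $X\leq X'$ then gives $\eta(X)<\eta(X'+t)$ for all $t>0$, and the right-hand side is a finite convex, hence continuous, function of $t\in\R$.
\end{rem}

\begin{defn}
For $c\geq0$, let $\mathcal C^c$ be the set of random vectors $Y\geq0$ with $|Y|=c$ almost surely. For $b>0$, the systemic risk $\rho_b(G)$ is given by (\ref{eq:rho}). An allocation $Y$ is optimal if $Y\in\mathcal C^{\rho_b(G)}$ and $\eta(\Lambda(A+Y,L))\leq b$.
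\end{defn}

In each scenario $\omega$, which we suppress from the notation, define for $y\in\R_+^N$ and $s,c\geq0$
\begin{align*}
f(y):=\Lambda(A+y,L),\qquad v(y,s):=\min_{z\in\Delta}f(y+sz),\qquad V_c:=v(0,c).
\end{align*}
Thus $v(y,s)$ is the smallest loss still achievable when $y$ has been paid and the amount $s$ remains.

Since $A+y$ lies in the open set $\R_{++}^N$, the function $f$ is continuous, and therefore so is $v$. The minimum equals the infimum over $\Delta\cap\Q^N$, so each $v(y,s)$ is a random variable. So is $f(Y)$ for a random vector $Y\geq0$, as one sees by rounding $Y$ up to finer and finer grids. In a given scenario, take $u=|L|$ in Assumption \ref{ass:Lambda}. Then $f(y)\geq f(y+y_u)=0$, and $f(c\one/N)=0$ as soon as $c\one/N\geq y_u$. Hence, in every scenario,
\begin{align}\label{eq:bounds}
0\leq f\leq c_1|L|+c_2 \qquad\text{and}\qquad \lim_{c\to\infty}V_c=0.
\end{align}

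The first lemma constructs the allocation.

\begin{lem}\label{lem:instalments}
For every $c\geq0$, there is a random vector $Y$ with values in $c\Delta$ such that $f(Y)=V_c$ in every scenario.
\end{lem}

\begin{proof}
Let $q=1-1/N$. Every point of $\Delta$ has a coordinate that is at least $1/N$, so $\Delta=\bigcup_{i\in[N]}(e_i/N+q\Delta)$. Consequently,
\begin{align}\label{eq:step}
v(y,s)=\min_{i\in[N]}\,v\Big(y+\frac sN e_i,\ qs\Big).
\end{align}
Start from $Y^{(0)}=0$ and $s_0=c$, and set
\[
Y^{(k+1)}=Y^{(k)}+\frac{s_k}{N}e_{I_k},\qquad s_{k+1}=qs_k,
\]
where $I_k$ is the smallest index attaining the minimum in (\ref{eq:step}) at $(y,s)=(Y^{(k)},s_k)$. By induction, $Y^{(k)}$ is measurable and takes finitely many values, because on each event $\{Y^{(k)}=y\}$ the index $I_k$ is found by comparing $N$ random variables. By construction,
\[
|Y^{(k)}|=c-s_k \qquad\text{and}\qquad v(Y^{(k)},s_k)=V_c.
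\]
Since $s_k\to0$, the $Y^{(k)}$ increase to a random vector $Y$ with $|Y|=c$. Continuity of $v$ gives $f(Y)=v(Y,0)=V_c$.
\end{proof}

The second lemma is the known continuity of $\eta$; see \cite{RS}, \cite{BF}.

\begin{lem}\label{lem:eta}
If $X_n\to X$ in $L^1$, then $\eta(X_n)\to\eta(X)$.
\end{lem}

\begin{proof}
Otherwise, after passing to a subsequence, $|\eta(X_n)-\eta(X)|\geq\varepsilon>0$ and $\E|X_n-X|\leq2^{-n}$ for all $n\geq1$. Then $D:=\sum_n n|X_n-X|$ is integrable, and monotonicity gives
\[
\eta(X-D/n)\leq\eta(X_n)\leq\eta(X+D/n).
\]
Both bounds tend to $\eta(X)$, because $t\mapsto\eta(X+tD)$ is finite and convex on $\R$. This is a contradiction.
\end{proof}

We can now prove the existence theorem.

\begin{prop}\label{prop:main}
Let Assumption \ref{ass:main} hold and let $b>0$.
\begin{enumerate}[label=(\roman*)]
\item The systemic risk is finite, $\rho_b(G)=\min\{c\geq0\mid\eta(V_c)\leq b\}$, and an optimal allocation exists.
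\item Every optimal allocation $Y$ satisfies
\[
\eta\big(\Lambda(A+Y,L)\big)=\min\big\{b,\ \eta(\Lambda(A,L))\big\}.
\]
In particular, its risk is exactly $b$ whenever $\rho_b(G)>0$.
\item The optimal allocations form a convex set.
\end{enumerate}
\end{prop}

\begin{proof}
Put $r(c):=\eta(V_c)$. Every $Y\in\mathcal C^c$ satisfies $f(Y)\geq V_c$ almost surely, and Lemma \ref{lem:instalments} provides one with equality. Hence
\begin{align}\label{eq:inner}
r(c)=\min_{Y\in\mathcal C^c}\eta(f(Y)).
\end{align}
In each scenario, $V_c$ is continuous in $c$. By (\ref{eq:bounds}), dominated convergence and Lemma \ref{lem:eta}, the function $r$ is continuous on $\R_+$ and $r(c)\to\eta(0)=0<b$ as $c\to\infty$.

(i) The set $\{c\geq0\mid r(c)\leq b\}$ is closed and non-empty, so it has a least element $c^*$. By (\ref{eq:inner}), it is exactly the set in (\ref{eq:rho}). Thus $\rho_b(G)=c^*$, and the allocation of Lemma \ref{lem:instalments} with budget $c^*$ is optimal.

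(ii) If $r(0)\leq b$, then $c^*=0$ and $Y=0$, whose risk is $r(0)=\eta(\Lambda(A,L))$. If $r(0)>b$, then $c^*>0$ and $r>b$ on $[0,c^*)$. Continuity and (\ref{eq:inner}) then give $b\leq r(c^*)\leq\eta(f(Y))\leq b$.

(iii) Since $f$ is convex and $\eta$ is convex and increasing, $Y\mapsto\eta(f(Y))$ is convex. The optimal allocations form a sublevel set of this map on the convex set $\mathcal C^{c^*}$.
\end{proof}

\begin{rem}
In \cite[Proposition 3.8(ii)]{GMW}, the risk is asserted to equal $b$ without any condition. This fails if $\eta(\Lambda(A,L))<b$, for instance if $L=0$ in Example \ref{exa:EN}, because the only optimal allocation is then $Y=0$. Part (ii) above proves the assertion in all remaining cases.
\end{rem}

\section{Further consequences of the construction}\label{sec:further}

\subsection{Reformulation of the systemic risk}

The algorithm in \cite{GMW} searches over budgets $c$ and, for each of them, approximates the \textit{inner risk} $\rho_c^I(G):=\inf_{Y\in\mathcal C^c}\eta(\Lambda(A+Y,L))$. It is justified in \cite[Section 4.1]{GMW} by a second application of Koml\'os' theorem and by a selection theorem for normal integrands. Those results are by-products of the proof above.

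\begin{cor}
Let Assumption \ref{ass:main} hold, and let $b>0$ and $c\geq0$.
\begin{enumerate}[label=(\roman*)]
\item The inner risk is attained and equals $\eta(V_c)$, and $\rho_b(G)$ is the least budget whose inner risk is at most $b$.
\item If $\Lambda$ is Borel measurable, there is a Borel map $H^c:\R_{++}^N\times\R_+^{N\times N}\to c\Delta$, depending neither on $\eta$ nor on $G$, such that $H^c(A,L)$ attains the inner risk.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) restates (\ref{eq:inner}) and Proposition \ref{prop:main}(i). For (ii), note that the proof of Lemma \ref{lem:instalments} does not involve $\mathbb P$. Apply it on $\R_{++}^N\times\R_+^{N\times N}$ with the Borel $\sigma$-algebra and with $f(y)=\Lambda(a+y,\ell)$, and call the resulting map $H^c$. Then $\Lambda(A+H^c(A,L),L)=V_c$.
\end{proof}

\subsection{Non-convex aggregation functions}

Convexity of $\Lambda$ was used only to obtain the continuity of $f$ and part (iii) of Proposition \ref{prop:main}. For existence, even continuity is more than we need.

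\begin{prop}\label{prop:lsc}
In Assumption \ref{ass:main}, replace the convexity of $\Lambda(\cdot,\ell)$ by lower semicontinuity. Then Proposition \ref{prop:main}(i) remains true. If every $\Lambda(\cdot,\ell)$ is continuous, Proposition \ref{prop:main}(ii) remains true as well.
\end{prop}

\begin{proof}
In the continuous case, the proof is unchanged. In general, compactness of $\Delta$ shows that the minimum defining $v$ is attained and that $v$ is lower semicontinuous. The bounds (\ref{eq:bounds}) still hold. Three steps need attention.

First, we check measurability. As $f$ is decreasing and lower semicontinuous, $f(y^n)\to f(y)$ whenever $y^n\to y$ with $y^n\geq y$. So rounding up still shows that $f(Y)$ is a random variable. Moreover,
\[
v(y+\one/n,s)\ \leq\inf_{z\in\Delta\cap\Q^N}f(y+\one/n+sz)\ \leq\ v(y,s),
\]
since $\one/n+sz\geq sz^*$ for rational $z$ close to a minimiser $z^*$ for $v(y,s)$. By lower semicontinuity, the middle term tends to $v(y,s)$, which is therefore a random variable.

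Second, the last step of Lemma \ref{lem:instalments} becomes
\[
V_c\leq f(Y)=v(Y,0)\leq\liminf_{k\to\infty}v(Y^{(k)},s_k)=V_c,
\]
so (\ref{eq:inner}) holds.

Third, $c\mapsto V_c$ is decreasing and lower semicontinuous, hence right-continuous. By dominated convergence and Lemma \ref{lem:eta}, $r$ is right-continuous and tends to $0$ at infinity. The set $\{c\geq 0\mid r(c)\leq b\}$ is therefore non-empty and contains its infimum, which is all that the proof of (i) requires.
\end{proof}

\begin{exa}
In the model of Rogers and Veraart \cite{RV}, a defaulting bank recovers only fractions $\alpha,\beta\in(0,1]$ of its external and interbank assets. With the notation of Example \ref{exa:EN}, let
\[
\Phi_i(p,a)=\begin{cases}\bar\ell_i,&\text{if } a_i+(\pi^Tp)_i\geq\bar\ell_i,\\ \alpha a_i+\beta(\pi^Tp)_i,&\text{otherwise.}\end{cases}
\]
This map is increasing, upper semicontinuous and bounded by $\bar\ell$. The iterates $p^0=\bar\ell$, $p^{k+1}=\Phi(p^k,a)$ therefore decrease to its greatest fixed point $p$. Each iterate is Borel in $(a,\ell)$, and increasing and upper semicontinuous in $a$. These properties pass to the infimum $p$. Hence $\Lambda(a,\ell)=|\bar\ell-p|$ is Borel, and decreasing and lower semicontinuous in $a$. It is at most $|\ell|$, and it vanishes if $a\geq\bar\ell$, so we may take $y_u=Nu\one$. By Proposition \ref{prop:lsc}, an optimal random allocation exists.
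\end{exa}

\begin{rem}
Parts (ii) and (iii) of Proposition \ref{prop:main} can both fail in this model. Take the deterministic network used in \cite{GMW} to illustrate non-uniqueness, in which three banks have assets $1$ and banks $1$ and $2$ each owe $2$ to bank $3$. Let $\alpha=\beta=1/2$, $\eta=\E$ and $b=2$. A debtor who receives $y_i$ has shortfall $(3-y_i)/2$ if $y_i<1$, and none otherwise. Any budget below $1$ leaves a loss above $5/2$, whereas $e_1$ and $e_2$ each leave the loss $3/2$. Both are thus optimal, with risk below $b$. Their midpoint has loss $5/2$ and is not acceptable, so taking convex combinations, as in the proof by Koml\'os' theorem, does not preserve acceptability here.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

An optimal random bailout can be built by paying a budget in geometrically decreasing instalments, and the right budget is the first at which the risk of the best achievable loss falls to the threshold. This proves the existence theorem of \cite{GMW} by elementary means and extends its existence part to networks with default costs. The results of \cite{GMW} on approximation by neural networks are separate and have not been treated here.

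The construction relies on the freedom to distribute the budget separately in each scenario. It would be interesting to know how far it can be adapted when further constraints link different scenarios, such as bounds on the expected payment to each bank.

\end{document}
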